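# Fair Enough: Fair Wakeup Algorithms Lose Only a Constant Factor in Latency and Collision Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the static wakeup problem, an unknown number $n\ge 2$ of anonymous devices with private coins share a slotted channel without collision detection, and one of them must transmit alone. Biswas and Young attach a known cost $\mathcal C$ to each collision and minimize the larger of the expected latency and the expected collision cost. Their lower bound covers only *fair* algorithms, in which all devices follow one fixed sequence of independent sending probabilities.

We show that fairness loses only a constant factor in this model. For every algorithm there is a fair algorithm whose expected latency and expected number of collisions are at most an absolute constant times as large, simultaneously for all $n\ge2$.

We use this to determine how far the exponents of Biswas and Young can be improved. For $0<a\le 1$, cost $O(\mathcal C^a+\log^\gamma n)$ is achievable if and only if $a>1/2$ and $\gamma\ge\max\{a/(2a-1),\,1+1/a\}$. Cost $O(\mathcal C^a\log^\gamma n)$ is achievable if and only if $a\ge 1/2$ and $\gamma\ge 1/a$.

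## 1 Introduction

Wakeup asks a set of devices on a shared channel to produce one slot in which exactly one of them transmits. The classical measure of an algorithm is its **latency**, the number of slots that this takes.

Biswas and Young [3] add a second measure. A **collision**, which is a slot with several senders, can delay a real network far longer than an empty slot does, so they charge $\mathcal C$ for each one. For a small constant $\epsilon>0$, their algorithm Aim-High keeps both the expected latency and the expected collision cost within
$$O\big(\mathcal C^{1/2+2\epsilon}+\log^{5+3/(2\epsilon)}n\big).\tag{1}$$
(Another version of [3] has 4 in place of 5.) They show that the exponent of $\mathcal C$ is nearly optimal among fair algorithms, and they leave more general lower bounds open. Their lower bound does not address the second term of (1).

We resolve both issues. We reduce arbitrary algorithms to fair ones, and then find the best exponents in a guarantee of the form (1).

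**Why Might Unfairness Help?** A device that remembers its own actions can correlate them. It can send exactly once in a window, or draw a random name and follow a codeword. Such correlations affect collisions strongly: erasing them while keeping each slot's sending probability can multiply the collision cost by an unbounded factor (see Section 3.1). Nevertheless, some other fair algorithm always does essentially as well.

### 1.1 Model and Notation

We use the model of [3]. There are $n\ge2$ packets, all present from slot 1. They know $\mathcal C\ge4$ but have no bound on $n$. They run the same code with independent private coins.

**Communication.** A slot is **empty**, a **success**, or a **collision** according as zero, one, or more packets send in it. The execution ends at the first success.

**No Collision Detection.** Before the first success, the channel gives no feedback. An **algorithm** is therefore an arbitrary distribution on schedules $Y\in\{0,1\}^{\mathbb N}$. Each packet draws a schedule independently and sends in slot $t$ if $Y_t=1$. The algorithm is **fair** if $Y_1,Y_2,\dots$ are independent.

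**Metrics.** For an algorithm $\mathcal A$ run by $n$ packets, $\tau_{\mathcal A}(n)$ is the latency and $L_{\mathcal A}(n)$ is its expectation. The expected number of collisions in the execution is $K_{\mathcal A}(n)$. The **cost** is $\max\{L_{\mathcal A}(n),\ \mathcal C\cdot K_{\mathcal A}(n)\}$.

A bound $O(g(\mathcal C,n))$ is **achievable** if there is a constant $D$ such that, for each $\mathcal C$, some algorithm has cost at most $D\,g(\mathcal C,n)$ for all $n\ge2$.

**Notation.** We write $\lg$ for $\log_2$. When $n$ is fixed, we omit it from $\tau$, $L$ and $K$.

### 1.2 Our Results

Both theorems concern the model above. The first is our main result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. For every algorithm $\mathcal A$ there is a fair algorithm $\mathcal B$ such that, for all $n\ge2$:*

1. *$\Pr(\tau_{\mathcal B}(n)>ct)\le\Pr(\tau_{\mathcal A}(n)>t)$ for every integer $t$ at which the right side is at most $1/2$;*
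2. *$L_{\mathcal B}(n)\le cL_{\mathcal A}(n)$ and $K_{\mathcal B}(n)\le cK_{\mathcal A}(n)$.*

A single $\mathcal B$ serves every $n$, however irregularly $\mathcal A$ favors some system sizes over others. There is also no additive error. This matters because cost $o(\mathcal C)$ requires $K=o(1)$. Hence every asymptotic lower bound on $L$ and $K$ for fair algorithms holds for all algorithms, including trade-offs between the two metrics and between different values of $n$.

**Theorem 2.** *Let $0<a\le1$ and $\gamma>0$ be constants.*

1. *$O(\mathcal C^a+\lg^\gamma n)$ is achievable if and only if $a>\frac12$ and $\gamma\ge\max\left\{\frac a{2a-1},\,1+\frac1a\right\}$.*
2. *$O(\mathcal C^a\lg^\gamma n)$ is achievable if and only if $a\ge\frac12$ and $\gamma\ge\frac1a$.*

*The upper bounds are attained by fair algorithms. The lower bounds hold even if the guarantee is required only for $n\ge\mathcal C$.*

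The last sentence places the lower bounds within the assumption $\mathcal C=O(\mathrm{poly}(n))$ of [3].

The two terms in part 1 cross at $a=(\sqrt5-1)/2$, the reciprocal of the golden ratio. When $1/2+2\epsilon$ is below this value, the exponent $5+3/(2\epsilon)$ in (1) can be lowered to $1/2+1/(8\epsilon)$ and no further. By part 2, cost $O(\sqrt{\mathcal C}\log^2n)$ is achievable, and neither exponent can be reduced.

## 2 Related Work

Fair algorithms are also called *uniform*. Given an upper bound $N$ on $n$, the Decay algorithm of Bar-Yehuda et al. [2] has expected latency $O(\log N)$. Farach-Colton et al. [7], improving on Jurdziński and Stachowiak [9], show that fair algorithms need $\Omega(\log N\log(1/\delta))$ slots to reach error $\delta$.

*Fairness has previously been removed one bound at a time.* The closest precedent for Theorem 1 is due to Newport [10]. Using a combinatorial result of Alon et al. [1], he extends the $\Omega(\log N)$ expected and $\Omega(\log^2N)$ high-probability bounds to all algorithms, even with identifiers. These results concern the worst $n\le N$, and they do not count collisions. The bounds of Gilbert et al. [8] for a given distribution on $n$ again assume fairness.

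Biswas et al. [5] study collision costs when all packets must succeed, and [3] does so for wakeup. A follow-up [4] treats packets that arrive over time. For $\mathcal C$ above a threshold of order $\log^{1/\epsilon}n$, it obtains expected latency $O(\mathcal C^{1/2+\epsilon}\log\mathcal C)$ and expected collision cost $O(\sqrt{\mathcal C})$. Its $\Omega(\sqrt{\mathcal C})$ lower bound is also for a class of fair algorithms.

Our proof of Theorem 2 borrows several ideas. Starting from a tiny sending probability and raising it geometrically is the basis of Aim-High, and increasing probabilities were used earlier to avoid collisions by Tay et al. [11]. Lemma 6 applies the convexity argument of [3] at many scales. Summing success probabilities over scales, as in Lemma 7, is standard [1, 9]. Charging large systems for slots that serve small ones also appears in the energy lower bounds of Chang et al. [6].

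## 3 Algorithm Specification

**Fair-Copy (FC)** builds the algorithm $\mathcal B$ of Theorem 1. For one packet running $\mathcal A$, let $p_t$ be the probability that it sends in slot $t$. Let $r_t\le p_t$ be the probability that it sends *for the first time* in slot $t$. Put
$$R_t=\sum_{s\le t}r_s,\qquad Q_t=\sum_{s\le t}r_s^2,\qquad w(x)=\min\{\sqrt x,\,1/\sqrt x\},\quad w(0)=0 .$$
For integers $t\ge0$ and $j\ge1$, define the **demand** $W_t(j)$, the **cap** $U_t(j)$ and the **quota** $N_t(j)$:
$$W_t(j)=\sum_{s\le t}\big(w(2^jp_s)+w(2^jr_s)\big),\qquad
U_t(j)=\begin{cases}\sum_{s\le t}\lfloor2^jr_s\rfloor&\text{if }R_t\le1/2,\\ \infty&\text{otherwise,}\end{cases}$$
$$N_t(j)=\min\{\lfloor64W_t(j)\rfloor,\ U_t(j)\}.$$
All three are nondecreasing in $t$. A **sample of level $j$** consists of $d$ slots, in each of which every packet sends independently with probability $2^{-j}$. Here $d$ is a sufficiently large absolute constant.

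> **Fair-Copy**
>
> For round $t=1,2,\dots$, until a success occurs:
> 1. For each level $j$, in *decreasing* order, execute $N_t(j)-N_{t-1}(j)$ samples of level $j$.
> 2. Stay silent for one slot.

Each round is finite, by (2) below. The silent slot only ensures that the schedule is infinite.

**Ramp-Up (RU)** attains the bounds of Theorem 2. Take an admissible $a$ and the smallest admissible $\gamma$, so that $\gamma\ge1$. Let $f(k)$ be the target, either $\mathcal C^a+k^\gamma$ or $\mathcal C^ak^\gamma$. Set $M=\lceil\mathcal C^a\rceil$ and $d'=\lceil12\gamma\rceil$.

For $1\le k\le M$, let $T_k$ be the least power of two that is at least $\mathcal C/f(k)+\sqrt{M/k}$. **Ramp $k$** has one **step** for each $i=0,\dots,\lg T_k$. This step consists of $d'2^i$ slots with sending probability $2^{-k-i}$.

> **Ramp-Up**
>
> Until a success occurs:
> 1. *Phase 0.* Execute all slots of ramps $1,\dots,M$, sorted by increasing sending probability.
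> 2. *Phase $h=1,2,\dots$* For $j=2^hM$ down to $1$, execute $d'$ slots with sending probability $2^{-j}$.

### 3.1 Context and Overview

**3.1.1 A Baseline via Copying Probabilities.** The obvious fair version of $\mathcal A$ sends with probability $p_t$ in slot $t$. Suppose that $\mathcal A$ repeats the following block: send in one of $m\ge2$ slots chosen uniformly, and then send in slot $m+1$. Two packets suffer $2/(m-1)$ collisions in expectation. In the fair version, with probability at least $1/16$ both are silent for $m$ slots and then collide.

Sending with probability $r_t$ fails as well. If $\mathcal A$ always sends in slot 1, then the values $r_t$ say nothing about its later behavior.

**3.1.2 Design Choices and Overview.**

**Setting the Demand.** Split $n\approx2^k$ packets into two equal groups. If both groups occupy exactly the same set of slots, then nobody succeeds. The entropy of this set is $O(W_t(k))$, so $\mathcal A$ is still running after $t$ slots with probability at least $e^{-O(W_t(k))}$. A fair algorithm matches this with $O(W_t(k))$ samples of level $k$. The demands of all levels sum to $O(t)$, so there is time to serve every level.

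**Why a Cap?** Serving the demand of one level may cause collisions for smaller systems, in which $\mathcal A$ almost never collides. The cap admits a sample only when a collision in the first non-empty slot of $\mathcal A$ can pay for it. When the cap is lifted, the decreasing order of levels releases the backlog from low to high sending probability.

**Where the Exponents Come From.** Keeping collisions rare takes many slots for each value of $\lg n$, which gives the term $a/(2a-1)$. Moreover, some system size is still waiting after $\Theta(\mathcal C^a)$ slots, and it collides in the slots spent on smaller sizes. This gives the term $1+1/a$.

## 4 Upper Bound

Throughout this section, fix $n\ge2$ and let $k=\lceil\lg n\rceil$. We use $1-x\ge e^{-2x}$ for $0\le x\le1/2$, together with two elementary facts.

**Fact 1.** *Suppose $n\ge 2$ packets send independently with probability $p$, and let $\lambda=np$.*

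- *(a) The success probability is at most $\lambda e^{-\lambda/2}$. It is at least $\lambda/e$ if $\lambda\le1$.*
- *(b) The collision probability lies between $\min\{1,\lambda\}^2/12$ and $\lambda^2$.*
- *(c) The slot is non-empty with probability at least $\min\{1,\lambda\}/2$.*

For the lower bound in (b), use $\binom n2p^2(1-p)^{n-2}\ge\lambda^2/(4e)$ when $\lambda\le1$, and monotonicity in $p$ otherwise. In particular, if $p=2^{-j}$ with $j\ge k$, then success has probability at least $2^{k-j}/6$ and collision has probability at most $4^{k-j}$.

**Fact 2.** *For $x\ge0$:*

- *(a) $w(\rho x)\le w(x)/\sqrt\rho$ for $0<\rho\le1$;*
- *(b) $\sum_{j\in\mathbb Z}w(2^jx)\le7$;*
- *(c) if $x\le1$, then $x\le w(x)$ and $\sum_{j<0}w(2^jx)\le3w(x)$.*

The sums here are geometric series with ratio $2^{-1/2}$. By (b),
$$\sum_jN_t(j)\le64\sum_jW_t(j)\le896\,t.\tag{2}$$

In Sections 4.1–4.3, hidden constants are absolute. In particular, they do not depend on $d$.

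### 4.1 What Any Algorithm Must Pay

Let $b_t$ be the number of slots $s\le t$ with $2^kp_s>1$.

**Lemma 1.** *For every $t$,*
$$\Pr(\tau_{\mathcal A}>t)\ge e^{-36W_t(k)}\qquad\text{and}\qquad K_{\mathcal A}\ge\frac{b_t}{31}\,e^{-1116W_t(k)}.$$

*Proof.* Divide the packets into at most two *teams*, each consisting of two or three *groups* of equal size.

- If $n$ is even, use one team of two groups.
- If $n=3$, use one team of three groups.
- If $n\ge5$ is odd, let $m'$ be the largest odd integer that is at most $n/5$, so that $3m'\ge m'+2>n/5$. Use one team of three groups of size $m'$, and one team of two groups of size $(n-3m')/2\ge n/5$.

Every group size $m$ satisfies $2^k/30\le m\le2^k$.

The *pattern* of a group is the vector $Z\in\{0,1\}^t$ with $Z_s=1$ exactly when some member's schedule contains slot $s$. Call a team *unanimous* if all of its groups have the same pattern. In each slot, a unanimous team supplies either no sender or at least two. So if all teams are unanimous, then $\tau_{\mathcal A}>t$.

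Consider a group of size $m$, and let $z_s=\Pr(Z_s=0)=(1-p_s)^m$. Then
$$z_s(1-z_s)\le\min\{e^{-mp_s},\,mp_s\}\le w(mp_s)^2.$$
A bit with bias $z$ has entropy at most $2\sqrt{z(1-z)}$ nats, because $\ln(1/z)\le(1-z)/\sqrt z$. Subadditivity of entropy and Fact 2(a) give
$$\mathrm{Ent}(Z)\le2\sum_{s\le t}w(mp_s)\le12\,W_t(k).$$

Let $\pi$ be the distribution of $Z$, and let $E$ be a set of patterns with probability $\rho>0$. A team of $g$ groups is unanimous with its pattern in $E$ with probability
$$\sum_{z\in E}\pi(z)^g=\rho\,\mathbb E\big[\pi(Z)^{g-1}\mid Z\in E\big]\ge\rho\,e^{-(g-1)\mathrm{Ent}(Z)/\rho}.\tag{3}$$
This is Jensen's inequality, combined with $\mathbb E[\ln(1/\pi(Z))\mid Z\in E]\le\mathrm{Ent}(Z)/\rho$. For $\rho=1$, it is the standard comparison of Rényi and Shannon entropy.

The teams are independent, and their values of $g-1$ sum to at most 3. Taking $\rho=1$ for each team proves the first claim.

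For the second claim, fix $s\le t$ with $2^kp_s>1$. For one team, take $E=\{z:z\text{ has a 1 in position }s\}$ instead, so that $\rho\ge1-e^{-1/30}\ge1/31$. By (3), with probability at least $e^{-1116W_t(k)}/31$, slot $s$ is a collision and $\tau_{\mathcal A}>t$. Summing over the $b_t$ such slots completes the proof. ∎

Define
$$H_t=\begin{cases}\min\{W_t(k),\,2^kR_t\}&\text{if }R_t\le1/2,\\ W_t(k)&\text{otherwise.}\end{cases}$$
If $R_t\le1/2$, then all packets are silent through slot $t$ with probability $(1-R_t)^n\ge e^{-2\cdot2^kR_t}$. With Lemma 1, this gives
$$\Pr(\tau_{\mathcal A}>t)\ge e^{-36H_t}.\tag{4}$$

### 4.2 Progress and Exposure

FC prescribes a deterministic sequence of samples. Call a sample of level $j$ **light** if $j\ge k$, and **heavy** otherwise. For a finite prefix of the sequence, define its **progress** $P$ and its **exposure** $X$ by
$$P=\sum_{\text{light samples}}2^{k-j},\qquad X=\sum_{\text{all samples}}\min\{1,4^{k-j}\}.$$
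By Fact 1, the prefix contains no success with probability at most $e^{-dP/6}$. A sample that is reached causes at most $d\min\{1,4^{k-j}\}$ collisions in expectation. Let $P_t$ and $X_t$ be the values for the prefix consisting of rounds $1,\dots,t$.

**Lemma 2.** *For every $t\ge0$:*

- *(a) If $H_t\ge1/64$, then $P_t\ge H_t/2$. Hence $H_t\le2P_t+1$ always holds.*
- *(b) If $2^kr_s<1$ for all $s\le t$, then $2^kR_t\le2P_t$.*
- *(c) If $R_t\le1/2$, then $X_t\le2\cdot4^kQ_t$.*

*Proof.* For each $s\le t$ with $0<2^kr_s<1$, let $j(s)>k$ satisfy $1\le2^{j(s)}r_s<2$. Slot $s$ contributes at least 1 to $64W_t(j(s))$, and it contributes 1 to $U_t(j(s))$ when the cap is finite. Therefore $N_t(j)\ge|\{s:j(s)=j\}|$. Since $2^{k-j(s)}>2^kr_s/2$,
$$P_t\ge N_t(k)+\frac12\sum_{s\le t:\ 2^kr_s<1}2^kr_s.\tag{5}$$
This proves (b).

For (a), note that $W_t(k)\ge H_t\ge1/64$. If $N_t(k)=\lfloor64W_t(k)\rfloor$, then $P_t\ge32H_t$. Otherwise $R_t\le1/2$ and
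$$N_t(k)=U_t(k)\ge\frac12\sum_{s\le t:\ 2^kr_s\ge1}2^kr_s .$$
Then (5) gives $P_t\ge2^kR_t/2\ge H_t/2$.

For (c),
$$X_t\le\sum_j4^{k-j}U_t(j)\le4^k\sum_{s\le t}\ \sum_{j:\,2^jr_s\ge1}2^{-j}r_s\le2\cdot4^kQ_t.\qquad∎$$

### 4.3 Charging Collisions to $\mathcal A$

We now show that exposure exceeds $K_{\mathcal A}$ by at most a factor exponential in progress. This will suffice, because the probability that FC is still running decays exponentially in progress, at a rate controlled by $d$. We begin with the first unit of exposure.

**Lemma 3.** *Every prefix satisfies $\min\{1,X\}\le K_{\mathcal A}\,e^{O(P+1)}$.*

*Proof.* Let $E_s$ be the event that, under $\mathcal A$, slot $s$ is the first non-empty slot and is a collision. These events are disjoint, so $K_{\mathcal A}\ge\sum_s\Pr(E_s)$.

Let $u$ be the first slot with $2^kr_u\ge1$ or $R_u>1/2$, and set $u=\infty$ if there is none. We may assume that the prefix is non-empty. Let its last sample belong to round $t$, so that $P\ge P_{t-1}$.

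**Case 1: $t<u$.** By Lemma 2(b), $2^kR_t\le2^kR_{t-1}+1\le2P+1$. Considering collisions of exactly two packets,
$$K_{\mathcal A}\ge\sum_{s\le t}\binom n2r_s^2(1-R_s)^{n-2}\ge\frac{4^k}{16}\,Q_t\,e^{-4P-2}.$$
By Lemma 2(c), $X\le X_t\le32K_{\mathcal A}e^{4P+2}$.

**Case 2: $t\ge u$ and $2^kr_u\ge1$.** By Lemma 2(b), $2^kR_{u-1}\le2P$. So all packets are silent before slot $u$ with probability at least $e^{-4P}$. Given this, they send in slot $u$ independently, with a common probability that is at least $r_u\ge1/(2n)$. Fact 1(b) gives $K_{\mathcal A}\ge e^{-4P}/48$, which suffices.

**Case 3: $t\ge u$ and $2^kr_u<1$.** Here $R_u>1/2$, so the cap is lifted in round $u$. Lemma 2(b) gives $2^kR_u\le2^kR_{u-1}+1\le2P+1$, and therefore
$$n\le2^k\le4P+2.\tag{6}$$
Write $Q=Q_u$. For $s\le u$, we have $\Pr(E_s)\ge r_s^2(1-R_{s-1})^{n-2}\ge2^{-n}r_s^2$. Hence $K_{\mathcal A}\ge2^{-n}Q$. By (6), it remains to prove
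$$\min\{1,X\}\le Q\,e^{O(P+1)}.\tag{7}$$

The slots $s\le u$ with $r_s>4Q$ have $\sum r_s\le Q/(4Q)=1/4$. So those with $r_s\le4Q$ have $\sum r_s\ge1/4$. Let $J$ be the integer with $4Q\le2^{-J}<8Q$. For $1\le j\le J$, Fact 2(c) gives
$$W_u(j)\ge\sum_{s\le u:\ r_s\le4Q}2^jr_s\ge2^j/4 .$$
Since the cap is infinite, $N_u(j)\ge2^j$ for these $j$.

Let $\ell\ge k$ be least such that the prefix contains every sample of rounds $1,\dots,u$ whose level exceeds $\ell$. Each level $j$ with $\ell<j\le J$ contributes at least $2^{k-j}N_u(j)\ge1$ to $P$. Thus $P\ge J-\ell$, which gives
$$2^{k-\ell}\le2^k\cdot8Q\cdot2^P.\tag{8}$$

If $\ell=k$, then the left side of (8) is 1, and (7) follows from (6).

If $\ell>k$, then the prefix omits a level-$\ell$ sample of round $u$. So it ends in round $u$, and its samples from that round all have level at least $\ell$. By Lemma 2(c) and (8),
$$X\le X_{u-1}+2^{k-\ell}P\le2\cdot4^kQ+2^k\cdot8Q\cdot2^PP.$$
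Again (7) follows from (6). ∎

**Lemma 4.** *There is an absolute constant $c_1$ such that every prefix satisfies $X\le K_{\mathcal A}\,e^{c_1(P+1)}$.*

*Proof.* If $X\le1$, this is Lemma 3. Assume $X>1$, so that Lemma 3 gives
$$1\le K_{\mathcal A}\,e^{O(P+1)}.\tag{9}$$
Let $V$ be the number of heavy samples in the prefix, so that $X\le P+V$.

Suppose $V>0$, and let $t$ be the round of the last heavy sample. All light samples of round $t$ precede it. Hence $P\ge P_t$, and $H_t\le2P+1$ by Lemma 2(a). Also $V\le\sum_{j<k}N_t(j)$. There are two possibilities.

- Suppose $H_t=W_t(k)$. Apply Fact 2(b) to the $b_t$ slots with $2^kp_s>1$. Apply Fact 2(c) to the other slots, which have $2^kr_s\le2^kp_s\le1$. With Lemma 1, this gives
$$V\le64\,(14b_t+3W_t(k))\le64\,\big(434K_{\mathcal A}e^{1116H_t}+3H_t\big).$$
- Otherwise $R_t\le1/2$ and $H_t=2^kR_t$. Then $V\le\sum_{j<k}U_t(j)\le\sum_{j<k}2^jR_t\le H_t$.

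In all cases, $X\le O(P+1)+K_{\mathcal A}e^{O(P+1)}$. By (9), the first term is also at most $K_{\mathcal A}e^{O(P+1)}$. ∎

### 4.4 Performance of FC

*Proof of Theorem 1.* Let $\mathcal B$ be FC with an integer $d\ge\max\{432,\,6(c_1+1)\}$. It is fair, and its definition does not involve $n$. By (2), its first $t$ rounds occupy at most $c_0t$ slots, where $c_0=896d+1$.

*Latency.* Suppose $\Pr(\tau_{\mathcal A}>t)\le1/2$. By (4), $H_t\ge(\ln2)/36>1/64$. Lemma 2(a) and (4) then give
$$\Pr(\tau_{\mathcal B}>c_0t)\le e^{-dP_t/6}\le e^{-36H_t}\le\Pr(\tau_{\mathcal A}>t),$$
which is part 1. Consequently, $\Pr(\tau_{\mathcal B}>c_0t)\le2\Pr(\tau_{\mathcal A}>t)$ for every $t\ge0$. Summing over $t$ gives $L_{\mathcal B}\le2c_0L_{\mathcal A}$.

*Collisions.* For each integer $h\ge0$, consider the samples for which the prefix ending at that sample has progress in $[h,h+1)$. A single sample adds at most 1 to the progress, so each of them is reached with probability at most $e^{-d(h-1)/6}$. By Lemma 4, their total exposure is at most $K_{\mathcal A}e^{c_1(h+2)}$. (If there are infinitely many, take a limit over finite prefixes.) Therefore
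$$K_{\mathcal B}\le d\sum_{h\ge0}K_{\mathcal A}\,e^{c_1(h+2)}\,e^{-d(h-1)/6}.$$
Since $d/6\ge c_1+1$, this is at most an absolute constant times $K_{\mathcal A}$. ∎

### 4.5 Performance of RU

From here on, hidden constants may depend on $a$ and $\gamma$.

**Lemma 5.** *RU has cost $O(f(k))$ for all $\mathcal C\ge4$ and $n\ge2$.*

*Proof.* Both targets satisfy, for all $x\ge1$,
$$\text{(i) } f(x)=\Omega(M+x),\qquad\text{(ii) } f(x)\ge\mathcal CM(x/M)^\gamma,\qquad\text{(iii) }\sum_{j=1}^M\frac{\mathcal C}{f(j)}=O(M).$$
Property (i) holds because $\gamma\ge1$.

For (ii), note that $\mathcal CM^{1-\gamma}\le\mathcal C^{1+a-a\gamma}$. This is at most 1 for the additive target, since $\gamma\ge1+1/a$. It equals $\mathcal C^a$ for the multiplicative target.

For (iii) with the additive target, split the sum at $j=\mathcal C^{a/\gamma}$. This bounds it by $O(\mathcal C^{1-a+a/\gamma})$, which is $O(\mathcal C^a)$ since $\gamma\ge a/(2a-1)$. With the multiplicative target, the sum is $\mathcal C^{1-a}\sum_{j\le M}j^{-1/a}$. This is $O(\mathcal C^{1-a})=O(M)$ when $1/2\le a<1$, and it is at most $M$ when $a=1$.

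*Latency.* By (iii), $\sum_{j\le M}T_j=O(M)$, so phase 0 has $O(M)$ slots. Phase $h\ge1$ has $d'2^hM$ slots. If $2^hM\ge k$, it fails with probability at most $e^{-d'/6}\le4^{-\gamma}\le1/4$. So, given that phase 0 fails, the expected number of further slots is $O(M+k)$. Hence $L=O(M+k)$, which is $O(f(k))$ by (i).

*Collisions when $k>M$.* Here $\mathcal CK\le\mathcal CL=O(\mathcal Ck)$, which is $O(f(k))$ by (ii).

*Collisions when $k\le M$.* The slots of phase 0 with sending probability at most $2^{-k}$ form an initial segment, which contains ramp $k$. Each step of that ramp fails with probability at most $e^{-d'/6}\le4^{-\gamma}$.

In a slot with sending probability $2^{-k-i}$, where $i\ge0$, a collision is at most $6\cdot2^{-i}$ times as likely as a success. So the expected number of collisions in these slots of the segment is at most $6\cdot2^{-i}$ times the probability that the first success occurs in one of them.

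The values $i\ge\lg T_k$ therefore contribute at most $6/T_k$ in total. For $h\ge1$, the slots with $i=\lg T_k-h$ are reached only after $h$ steps of ramp $k$ fail, so they contribute at most $6\cdot2^h4^{-h}/T_k$. The whole segment contributes at most $12/T_k\le12f(k)/\mathcal C$.

The segment fails with probability at most $T_k^{-2\gamma}\le(k/M)^\gamma$. After that, $O(M)$ further slots are used in expectation. By (ii), these add $O(f(k)/\mathcal C)$ to $K$. ∎

## 5 Lower Bound

By Theorem 1, it suffices to consider a fair algorithm, with sending probabilities $p_1,p_2,\dots$. We use only the system sizes $n=2^k$, for $k\ge1$.

Let $t_k$ be the least $t$ with $\Pr(\tau(2^k)>t)\le1/2$, or $\infty$ if there is none. With $2^k$ packets, each slot $s\le t_k$ is reached with probability above $1/2$, so $L(2^k)\ge t_k/2$. When $t_k$ is finite, a union bound and Fact 1(a) give
$$\sum_{s\le t_k}2^kp_s\,e^{-2^kp_s/2}\ge\frac12.\tag{10}$$

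Our first lemma says that system sizes with few collisions need long, essentially disjoint sets of slots.

**Lemma 6.** *Let $0<\delta<1/24$. If $t_k\le T$ and $K(2^k)\le\delta$ for $m$ consecutive values of $k$, then $T=\Omega(m/\delta)$.*

*Proof.* Fix one such $k$, and put $\lambda_s=2^kp_s$ and $S_t=\sum_{s\le t}p_s$. By Fact 1(b),
$$\sum_{s\le t_k}\min\{1,\lambda_s\}^2\le24\delta<1.$$
So $\lambda_s<1$ for all $s\le t_k$. By Fact 1(a),
$$\frac12<\Pr(\tau(2^k)\ge t_k)\le\exp\Big(-\sum_{s<t_k}\lambda_s/e\Big).$$
Together with (10), this yields $1/2\le2^kS_{t_k}\le e\ln2+1<3$.

Let $I_k=\{s\le t_k:2^kS_s>1/4\}$. Then $\sum_{s\in I_k}\lambda_s\ge1/4$, and the Cauchy–Schwarz inequality gives $|I_k|\ge1/(384\delta)$. Every $s\in I_k$ has $1/4<2^kS_s<3$, so no slot belongs to more than four of these sets. Hence $T\ge m/(1536\delta)$. ∎

The next lemma shows that the first system size to miss a deadline pays for all smaller ones.

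**Lemma 7.** *For every integer $k_0\ge1$ and every $T\ge1$, there is an integer $m\ge k_0$ such that*
$$m-k_0=O(T),\qquad L(2^m)>T/2,\qquad K(2^m)+1=\Omega(m-k_0).$$

*Proof.* For any $p$, the sum $\sum_{k<m}2^kp\,e^{-2^kp/2}$ is at most $2^mp$, and it is also at most an absolute constant. Suppose that $t_k\le T$ for all $k_0\le k<m$. Summing (10) over these $k$ gives
$$m-k_0=O\Big(\sum_{s\le T}\min\{1,2^mp_s\}\Big)=O(T).\tag{11}$$
So there is a least $m\ge k_0$ with $t_m>T$. It satisfies (11), and $L(2^m)>T/2$.

With $2^m$ packets, every slot $s\le T$ is reached with probability above $1/2$. At most one non-empty slot of an execution is not a collision. Fact 1(c) therefore gives
$$K(2^m)+1\ge\frac14\sum_{s\le T}\min\{1,2^mp_s\},$$
which is $\Omega(m-k_0)$ by (11). ∎

*Proof of Theorem 2.* Sufficiency follows from Lemma 5, since $\lceil\lg n\rceil\le2\lg n$ and increasing $\gamma$ only weakens the guarantee.

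For necessity, suppose that the guarantee holds for all $n\ge\mathcal C$, and let $k_0=\lceil\lg\mathcal C\rceil$. Let $f(k)$ be $\mathcal C^a+k^\gamma$ in part 1 and $\mathcal C^ak^\gamma$ in part 2. By Theorem 1, there is a constant $D\ge1$ such that, for each $\mathcal C$, some fair algorithm has cost at most $Df(k)$ at $n=2^k$ for all $k\ge k_0$. We let $\mathcal C\to\infty$, allowing hidden constants to depend on $D$.

*Part 1.* Apply Lemma 7 with $T=4D\mathcal C^a$. The resulting $m$ is $O(\mathcal C^a)$ and satisfies $D(\mathcal C^a+m^\gamma)>2D\mathcal C^a$. Thus $m^\gamma>\mathcal C^a$.

For large $\mathcal C$, it follows that $m\ge2k_0$ and $K(2^m)=\Omega(m)$. The guarantee then gives $\mathcal Cm=O(m^\gamma)$. Hence $\gamma>1$ and
$$\mathcal C=O(m^{\gamma-1})=O(\mathcal C^{a(\gamma-1)}),$$
so $\gamma\ge1+1/a$. This settles the case $a=1$.

If $a<1$, also apply Lemma 6 to the range $k_0\le k\le\mathcal C^{a/\gamma}$, with $T=4D\mathcal C^a$ and $\delta=2D\mathcal C^{a-1}=o(1)$. It gives $\mathcal C^a=\Omega(\mathcal C^{a/\gamma+1-a})$, so $2a-1\ge a/\gamma$. Thus $a>1/2$ and $\gamma\ge a/(2a-1)$.

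*Part 2.* Suppose $a<1/2$. Apply Lemma 6 to the single value $k_0$, with $T=2D\mathcal C^ak_0^\gamma$ and $\delta=D\mathcal C^{a-1}k_0^\gamma$. Since $T\delta\to0$, this is a contradiction. So $a\ge1/2$.

Now fix $\eta>0$, and apply Lemma 7 with $T=\mathcal C^{a+\eta}$. Then $m=O(\mathcal C^{a+\eta})$ and $m^\gamma>\mathcal C^\eta/(2D)$. As before, $K(2^m)=\Omega(m)$, so $\mathcal C^{1-a}=O(m^{\gamma-1})$. Since $m\to\infty$, this forces $\gamma\ge1$, and then $1-a\le(a+\eta)(\gamma-1)$. Letting $\eta\to0$ gives $\gamma\ge1/a$. ∎

## 6 Conclusion and Future Work

For static wakeup with anonymous packets, private coins and no collision detection, correlating a packet's transmissions gains at most a constant factor in expected latency and expected collisions, at all system sizes at once. This reduces the exponents in Theorem 2 to two short arguments about fair algorithms.

Our proof relies on a common starting slot and on the absence of feedback. It remains open whether an analogue of Theorem 1 holds with collision detection, or in the dynamic model of [4]. We have also made no attempt to optimize the constant $c$, and its best value is unknown.
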